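# Forward Anchor Points and a Cube Law for Holding a Market Neutral Portfolio

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvector shrinkage frees an estimated minimum variance portfolio of its exposure to the betas that generated the sample. When betas drift, as in the dynamic MAPS model of Gurdogan and Kercheval, the portfolio will be held against different betas. We ask for how many future time blocks a fully invested portfolio with fixed weights can stay market neutral, and at what cost.

For stationary betas satisfying a rank condition, we construct a data-driven estimator that uses $T$ past blocks to stay neutral for $\lfloor T/2\rfloor$ future blocks. In the Gaussian model, no rule that is ignorant of the dynamics lasts longer or has less specific risk. For first-order autoregressive betas, no rule lasts two blocks.

Our main result concerns a family of long memory betas, including fractionally integrated noise, whose autocorrelation is of order $t^{-\alpha}$. The least specific risk of an $H$-block hedge is of order $H^{3\alpha}/p$ as the number $p$ of assets tends to infinity. A history of order $H^3$ is necessary and sufficient to attain it. We also determine the least expected variance, up to constant factors, for every finite $p$ and $H$.

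## 1 Introduction

This paper concerns what happens to an estimated portfolio after the estimation window closes. We work mainly in the HL regime, where the number of assets tends to infinity and the number of observations stays fixed.

Goldberg, Papanicolaou and Shkolnik [2022] (GPS) found that error in the leading sample eigenvector leaves the minimum variance portfolio with a market exposure that does not diversify away. They removed it by shrinkage. Gurdogan and Kercheval [2021] generalized the method to multi anchor point shrinkage (MAPS). They also allowed beta to change between two blocks of time, and showed that the earlier block's eigenvector is a useful anchor for estimating the later block's beta.

Subsequent work has connected these estimators with James–Stein shrinkage (Shkolnik [2022], Goldberg and Kercheval [2023]). It has also treated several constraints (Goldberg et al. [2025]), several factors (Gurdogan and Shkolnik [2024], Yoon and Jung [2025], Bernstein et al. [2026]) and proportional sample sizes (Seong et al. [2026]). As far as we know, the theory in this literature always judges an estimate against loadings that generated the sample.

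Forecasting beta is an older subject. Blume [1971] corrected for mean reversion by regressing one period's estimated betas on another's. Andersen et al. [2004] study the persistence of betas, and Becker et al. [2021] argue that they have long memory. We ask for more than a forecast: a single portfolio must be orthogonal to the betas of each of several future blocks. We have not seen this question treated.

### 1.1 Mathematical setting and background

Time is divided into blocks $t\in\mathbb Z$ of $n$ observations each. The returns of $p$ assets in block $t$ are
$$R_t=\beta_tX_t^\top+Z_t\in\mathbb R^{p\times n},$$
where $X_t$ holds the factor returns and $Z_t$ the specific returns. Each asset's beta is a stationary sequence with mean $1$ and autocovariance $\gamma$. Thus $\gamma(t)$ is the limiting *co-dispersion* of $\beta_0$ and $\beta_t$ in the sense of Gurdogan and Kercheval [2021].

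Let $\mathbf e=(1,\dots,1)\in\mathbb R^p$ and $q=\mathbf e/\sqrt p$. We observe blocks $0,-1,\dots,-(T-1)$, choose weights $w$ with $(w,\mathbf e)=1$, and maintain these weights during blocks $1,\dots,H$. The true variance in block $t$ is
$$V_t^2(w)=\sigma^2(w,\beta_t)^2+\delta^2\|w\|^2,$$
where $\sigma^2,\delta^2>0$ are the factor and specific variances. We call $(w,\beta_t)$ the *exposure* in block $t$.

A unit vector $h$ gives a covariance estimate $p\hat\eta hh^\top+\hat\delta^2I$. Here $\hat\eta$ and $\hat\delta$ are any estimates with finite positive limits. Suppose $h$ is proportional to $\mathbf e+u$, where $(u,\mathbf e)=0$. By the Sherman–Morrison formula, the estimated minimum variance portfolio is
$$\hat w=\frac1p\Big(\mathbf e-\frac{u}{v+\epsilon_p(1+v)}\Big),\qquad v=\frac{\|u\|^2}{p},\quad \epsilon_p=\frac{\hat\delta^2}{p\hat\eta}.\tag{1}$$

Now suppose $h$ is a consistent estimator of $\beta_0/\|\beta_0\|$. Then $v\to\gamma(0)$ and $(u,\beta_t)/p\to\gamma(t)$, so
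$$(\hat w,\beta_t)\to1-\gamma(t)/\gamma(0).$$
Even with perfect knowledge of the current beta, any drift makes the ratio of true to forecast variance grow like $p$ in the next block. This is the failure that shrinkage was designed to prevent.

### 1.2 Our contributions

Theorem 2.1 gives a *forward MAPS* estimator that removes the exposure in all $H$ blocks, using only observed returns. Theorem 2.2 shows that its holding period and its limiting specific risk are optimal in the Gaussian model, with nonlinear competitors allowed.

Theorem 2.4, the cube law, determines that risk for long memory betas. For comparison, a history of order $H$ suffices to forecast fractional Brownian motion almost optimally at horizon $H$ (Gripenberg and Norros [1996]). For hedging, such a history carries a cost exponential in $H$, and the right length is $H^3$.

Theorem 3.1 drops the requirement of exact neutrality and finds the order of the least expected variance, uniformly in $p$ and $H$.

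Our upper bounds rest on extrapolating a rational function from the integers to infinity. The inequality we need (Lemma 4.1) is in the spirit of Coppersmith and Rivlin [1992]. A cubic scale for extrapolating polynomials in $1/s$ from integer samples also appears in Zhandry [2012]. Our lower bounds come from analytic continuation of the exposure as a function of time.

The main proofs are in Section 4, and three analytic lemmas are proved in Section 5.

## 2 Main Theorems

### 2.1 Assumptions and Definitions

The first three assumptions hold throughout. The last two are imposed only where stated.

**A1.** (Stationary betas) The sequences $(\beta_t(i))_{t\in\mathbb Z}$, $i=1,2,\dots$, are independent copies of a stationary sequence with mean $1$, autocovariance $\gamma$, variance $\gamma(0)>0$ and finite fourth moment. Any other positive mean can be absorbed into the factor.

**A2.** (Specific returns) The entries of all the $Z_t$ are iid with mean $0$, variance $\delta^2$ and finite fourth moment. They are independent of the betas.

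**A3.** (Factor returns) The past factor returns $X_0,X_{-1},\dots$ are fixed nonzero vectors. With $N_j=\delta^2/\|X_{-j}\|^2$, the quantity $\bar N=\sup_m\frac1m\sum_{j<m}N_j$ is finite. This holds for almost every iid normal factor history when $n\ge3$.

**A4.** (Normality) The betas and specific returns are jointly Gaussian.

**A5.** (Long memory) For some $\theta>0$ and $0<\alpha<1$,
$$\gamma(t)=\gamma(0)\prod_{i=0}^{t-1}\frac{\theta+i}{\theta+\alpha+i},\qquad t\ge0.$$

The letters $c,C$ denote positive constants that may change from line to line. They depend at most on $\alpha,\theta,\gamma(0),\bar N,\sigma,\delta$. We write $A\asymp B$ for $cB\le A\le CB$.

Under A5 we have $\gamma(t)\asymp(1+t)^{-\alpha}$. The choice $\theta=d$, $\alpha=1-2d$ gives fractionally integrated noise of order $d\in(0,\frac12)$ (Hosking [1981]).

Put $y_j=R_{-j}X_{-j}/\|X_{-j}\|^2$. This is $\beta_{-j}$ plus noise of variance $N_j$ in each entry. For $0\le j,k<m$ and $1\le t\le H$, define matrices $S=S_m$ and $G=G_{H,m}$ by
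$$S_{jk}=\gamma(|j-k|)+N_j1_{\{j=k\}},\qquad G_{tj}=\gamma(t+j).$$
For $a\in\mathbb R^m$, define
$$F_a(t)=\sum_ja_j\gamma(t+j),\qquad g_a=1-F_a,\qquad Q(a)=\sum_{j,k}a_ja_k\gamma(|j-k|).$$
Note that $Q(a)\le a^\top Sa$. The weights $w=\frac1p\big(\mathbf e-\sum_ja_j(y_j-\mathbf e)\big)$ have limiting exposure $g_a(t)$, and $p\|w\|^2\to1+a^\top Sa$.

**Definition 2.1.** The *hedging cost* is
$$\Lambda(H,m)=\min\{a^\top Sa:\ a\in\mathbb R^m,\ Ga=\mathbf 1\},$$
where $\mathbf 1=(1,\dots,1)\in\mathbb R^H$. It is $\infty$ if there is no solution or if $m\le0$. It is non-increasing in $m$.

**Definition 2.2.** A *rule* assigns, for each $p$, weights $w$ with $(w,\mathbf e)=1$ as a measurable function of the $T$ observed blocks. The function may be chosen with knowledge of the model parameters and past factor returns. A rule is *$H$-neutral* if $(w,\beta_t)\to0$ in probability as $p\to\infty$, for $t=1,\dots,H$.

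Let $Y$ be the $p\times T$ matrix with columns $y_j-\mathbf e$, and let $Y^\circ$ be $Y$ with its column means removed. Under A4, the component of each row of $R_{-j}$ orthogonal to $X_{-j}$ is independent of $Y$ and of the betas. Hence, given the observed returns, $\beta_t$ is Gaussian with mean
$$\mathbf e+YS^{-1}G_t^\top,\tag{2}$$
where $m=T$ and $G_t$ is row $t$ of $G$.

### 2.2 A data-driven forward MAPS estimator

Let $h_j$ be the unit leading eigenvector of $R_{-j}R_{-j}^\top$, and set
$$u_j=\frac{\sqrt p\,h_j}{(h_j,q)}-\mathbf e,\qquad0\le j<T.$$
For $1\le l<T$, let $\hat\gamma(l)$ be the average of $(u_j,u_{j+l})/p$ over $0\le j<T-l$. With $m=T-H$, form
$$\hat S=\big((u_j,u_k)/p\big)_{0\le j,k<m},\qquad\hat G=\big(\hat\gamma(t+j)\big)_{1\le t\le H,\ 0\le j<m},$$
$$\hat a=\hat S^{-1}\hat G^\top(\hat G\hat S^{-1}\hat G^\top)^{-1}\mathbf 1,\qquad\hat\Lambda=\hat a^\top\hat S\hat a.$$
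The *forward MAPS estimator* is the unit vector
$$\hat h_F\ \propto\ \hat\Lambda\,\mathbf e+\sum_{j<m}\hat a_ju_j.$$
It lies in the span of the anchor points $q,h_0,\dots,h_{m-1}$. If any of these expressions is undefined, take $\hat h_F=q$.

For $T=2$ and $H=1$, the estimator shrinks $u_0$ by the regression slope $(u_0,u_1)/\|u_0\|^2$. This is a version of Blume's adjustment.

**Theorem 2.1.** *Fix $T>H$ and suppose $G_{H,T-H}$ has rank $H$. Then the minimum variance portfolio $\hat w$ determined by $\hat h_F$ satisfies*
$$(\hat w,\beta_t)=O_P(p^{-1/2})\quad(1\le t\le H),\qquad p\|\hat w\|^2\xrightarrow{P}1+\Lambda(H,T-H).$$

The forecast variance is at least $\hat\delta^2/p$. So the ratio of true to forecast variance is bounded in probability throughout the holding period.

### 2.3 Limits on the holding period

**Theorem 2.2.** *Assume A4 and fix $T$ and $H$.*

*(a) If a rule is $H$-neutral, then $\Lambda(H,T)<\infty$ and*
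$$p\|w\|^2\ge1+\Lambda(H,T)-o_P(1).$$

*(b) Let $\gamma'$ be an autocovariance that agrees with $\gamma$ at lags $0,\dots,T-1$ and differs at lag $T$. If the same rule is $H$-neutral under both Gaussian models, then $\Lambda(H,T-H)<\infty$ and*
$$p\|w\|^2\ge1+\Lambda(H,T-H)-o_P(1).$$

Such a $\gamma'$ exists whenever $(\gamma(|j-k|))_{0\le j,k<T}$ is nonsingular, since the partial autocorrelation at lag $T$ can then be chosen freely in $(-1,1)$. The observed returns cannot distinguish $\gamma'$ from $\gamma$. Under the hypothesis of Theorem 2.1, forward MAPS is neutral in both models and attains the bound in (b).

For mixtures of mean-reverting components, it is easy to say when the cost is finite.

**Proposition 2.3.** *Suppose $\gamma(t)=\int x^t\,\nu(dx)$ for $t\ge0$, where $\nu$ is a finite positive measure on $(0,1)$ with $r\in\{1,2,\dots,\infty\}$ support points. Then $\Lambda(H,m)<\infty$ if and only if $H\le\min(m,r)$. In that case $G_{H,m}$ has rank $H$.*

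Gaussian first-order autoregressive betas with coefficient in $(0,1)$ have $r=1$. No rule is then $2$-neutral, whatever the value of $T$.

When $r=\infty$, a history of $T$ blocks can hedge exactly $\lfloor T/2\rfloor$ future blocks without knowledge of the dynamics. This covers A5, which is a beta mixture of the kind studied by Granger [1980]:
$$\nu(dx)=\text{const}\cdot x^{\theta-1}(1-x)^{\alpha-1}\,dx.\tag{3}$$

### 2.4 The cube law for long memory betas

**Theorem 2.4.** *Assume A5. For all integers $m>H\ge1$,*
$$c\,H^{3\alpha}\exp\Big(c\sqrt{H^3/m}\Big)\ \le\ \Lambda(H,m)\ \le\ C\,H^{3\alpha}\exp\Big(C\sqrt{H^3/m}\Big).$$

Removing the exposure in block $H$ alone costs at most $CH^\alpha$: take $a$ to be a suitable constant vector in $\mathbb R^H$. Removing it in every block up to $H$ costs the cube of that order.

With $T=H^3+H$ and $H\ge2$, forward MAPS has limiting $p\|\hat w\|^2\asymp H^{3\alpha}$. By Theorem 2.2(a), no $H$-neutral rule in the Gaussian model improves on this by more than a constant factor, even with a longer history and known parameters. Any rule that comes within a constant factor must use at least a constant multiple of $H^3$ blocks.

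We prove the cube law for the family A5 and do not identify the best constants.

## 3 Variance Over the Holding Period

Theorems 2.1 and 2.2 let $p$ tend to infinity first. With finitely many assets, it may be better to tolerate a small exposure. Define
$$\mathcal V(p,H)=\inf\ \mathbb E\Big[\frac1H\sum_{t=1}^HV_t^2(w)\Big],$$
where the infimum is over all history lengths $T$ and all rules. Recall that a rule may use the model parameters.

**Theorem 3.1.** *Assume A4 and A5. Uniformly in $p\ge2$ and $H\ge1$,*
$$\mathcal V(p,H)\asymp\min\Big\{1,\frac{(H\ell_*^2)^\alpha}{p}\Big\},\qquad\ell_*=\min\big\{H,\ \log(3+p/H^\alpha)\big\}.$$

The cube law therefore governs the total variance for $H$ up to order $\log p$. Beyond that point, two of the three factors of $H$ are replaced by a logarithm. The variance can be driven to zero exactly when $H=o(p^{1/\alpha})$.

The proof uses the following result, established in Sections 4.3 and 4.4.

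**Proposition 3.2.** *Assume A5. There is a constant $K\ge1$ such that the following hold for all integers $1\le\ell\le H$.*

*(a) For some $m$ and $a\in\mathbb R^m$, we have $\max_{1\le t\le H}|g_a(t)|\le C4^{-\ell}$ and $a^\top Sa\le C(H\ell^2)^\alpha$.*

*(b) For every $m$ and $a\in\mathbb R^m$ with $\frac1H\sum_{t=1}^Hg_a(t)^2\le e^{-K\ell}$, we have $Q(a)\ge c(H\ell^2)^\alpha$.*

*Proof of Theorem 3.1.* Up to constants, the objective is $\mathcal R(w)=\mathbb E\big[\frac1H\sum_t(w,\beta_t)^2+\|w\|^2\big]$. With $m=T$, the ridge regression formula gives
$$U_T:=\min_a\Big\{\frac{\|\mathbf 1-Ga\|^2}{H}+\frac{a^\top Sa}{p}\Big\}=\mathbf 1^\top\pi,\qquad\pi=(HI+pGS^{-1}G^\top)^{-1}\mathbf 1.$$
Set $U=\inf_TU_T$. We claim that
$$cU\le\mathcal V(p,H)\le C(U+1/p).\tag{4}$$

For the lower bound, put $\xi=YS^{-1}G^\top\pi$, so that $H\|\pi\|^2+\mathbb E\|\xi\|^2=U_T$. If $\mathcal R(w)<\infty$, then (2) and Cauchy–Schwarz give
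$$U_T=\mathbb E\Big[\sum_t\pi_t(w,\beta_t)-(w,\xi)\Big]\le U_T^{1/2}\,\mathcal R(w)^{1/2}.$$

For the upper bound, take $w=\mathbf e/p-Y^\circ a/(p-1)$. Then $\mathbb E\|w\|^2=1/p+a^\top Sa/(p-1)$. The exposure $(w,\beta_t)$ is a sample mean minus a sample covariance of Gaussian variables. It has mean $g_a(t)$ and variance at most $\gamma(0)/p+2\gamma(0)a^\top Sa/(p-1)$. This proves (4).

It remains to estimate $U$. Write $x=p/H^\alpha$. The choice $a=0$ gives $U\le1$. If $\log(3+x)\le H$, then Proposition 3.2(a) with $\ell=\lceil\log(3+x)\rceil$ gives $U\le C\ell_*^{2\alpha}/x$. Otherwise $\ell_*=H$, and Theorem 2.4 gives the same bound.

Conversely, Proposition 3.2(b) gives $U\ge\min\{e^{-K\ell},c\ell^{2\alpha}/x\}$ for every integer $1\le\ell\le H$. Choose
$$\ell=\min\Big\{H,\ \max\big\{1,\lfloor\log(3+x)/(2K)\rfloor\big\}\Big\}.$$
Then $\ell\ge c\ell_*$, and
$$e^{-K\ell}\ge e^{-K}(3+x)^{-1/2}\ge c\min\{1,\ell_*^{2\alpha}/x\}.\qquad\square$$

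## 4 Proofs of the Main Theorems

### 4.1 Proof of Theorem 2.1

By A1, A2 and Chebyshev's inequality,
$$R_{-j}^\top R_{-j}/p=(1+\gamma(0))X_{-j}X_{-j}^\top+\delta^2I+O_P(p^{-1/2}).$$
The limit has a simple leading eigenvalue. So, with a suitable sign, the leading right singular vector of $R_{-j}$ is $\phi_j=X_{-j}/\|X_{-j}\|+O_P(p^{-1/2})$.

Since $\|R_{-j}\|=O_P(\sqrt p)$, the vector $R_{-j}\phi_j/\|X_{-j}\|$ is within $O_P(1)$ of $y_j$ in norm. It is proportional to $h_j$, and its entries have mean $1+O_P(p^{-1/2})$. Therefore $\|u_j-(y_j-\mathbf e)\|=O_P(1)$. It follows that
$$\frac{(u_j,u_k)}p=(S_T)_{jk}+O_P(p^{-1/2}),\qquad\frac{(u_j,\beta_t)}p=\gamma(t+j)+O_P(p^{-1/2}).$$

Hence $\hat S-S$ and $\hat G-G$ are $O_P(p^{-1/2})$. By the rank condition, $\hat a$ converges in probability to the minimizer in Definition 2.1, and $\hat\Lambda$ converges to $\Lambda(H,T-H)>0$.

Formula (1), with $v=1/\hat\Lambda$, becomes
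$$\hat w=\frac1p\Big(\mathbf e-\big(1+O_P(1/p)\big)\sum_j\hat a_ju_j\Big).$$
Thus $p\|\hat w\|^2=1+\hat\Lambda+o_P(1)$ and $(\hat w,\beta_t)=1-(\hat G\hat a)_t+O_P(p^{-1/2})$. Since $\hat G\hat a=\mathbf 1$, the theorem follows. $\square$

### 4.2 Proofs of Theorem 2.2 and Proposition 2.3

*Proof of Theorem 2.2.* Given a rule, define the random vector $a=-S^{-1}Y^\top w\in\mathbb R^T$. By (2), the conditional law of $(w,\beta_t)$ is symmetric about $g_a(t)$. So $|(w,\beta_t)|\ge|g_a(t)|$ with conditional probability at least $\frac12$. Neutrality therefore implies $Ga\to\mathbf 1$ in probability.

The range of $G$ is closed, so the system $Ga=\mathbf 1$ has a solution. Applying the pseudoinverse of $G$ shows that the distance from $a$ to the solution set is $o_P(1)$.

Let $\bar y=o_P(1)$ be the vector of column means of $Y$. Then $(Y^\circ)^\top w=-(Sa+\bar y)$. Projecting $w$ onto $\mathbf e$ and the columns of $Y^\circ$ gives, for large $p$,
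$$p\|w\|^2\ge1+(Sa+\bar y)^\top\big((Y^\circ)^\top Y^\circ/p\big)^{-1}(Sa+\bar y).$$
Since $(Y^\circ)^\top Y^\circ/p\to S$, we obtain
$$\sqrt{p\|w\|^2-1}\ge(1-o_P(1))\sqrt{a^\top Sa}-o_P(1).\tag{5}$$
This proves (a).

In (b), the matrix $S$ and the law of the data are the same in both models. So $G'a\to\mathbf 1$ as well, where $G'$ is built from $\gamma'$. As before, the joint system $Ga=G'a=\mathbf 1$ is solvable, and $a$ is within $o_P(1)$ of its solution set.

For a solution, the first row of $(G-G')a=0$ reads $(\gamma(T)-\gamma'(T))a_{T-1}=0$. Successive rows then force $a_{T-t}=0$ for $1\le t\le\min(H,T)$. Thus $T>H$, and every solution is feasible for $\Lambda(H,T-H)$. Now apply (5). $\square$

*Proof of Proposition 2.3.* Suppose $H\le\min(m,r)$. The first $H$ columns of $G$ form the Gram matrix of $1,x,\dots,x^{H-1}$ in $L^2(x\,\nu(dx))$, which is nonsingular.

Conversely, suppose $Ga=\mathbf 1$, and put $A(x)=\sum_ja_jx^j$. Then
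$$\int xP(x)A(x)\,\nu(dx)=P(1)$$
for every polynomial $P$ of degree less than $H$. If $r<H$, the monic polynomial whose roots are the support points gives a contradiction. If $m<H$, the choice $P=(1-x)A$ shows that $A=0$ $\nu$-almost everywhere. The choice $P=1$ then gives a contradiction. $\square$

### 4.3 Upper bounds in Theorem 2.4 and Proposition 3.2

From now on A5 is in force, and $D=\sqrt{H^3/m}$.

A hedge built from block $-j$ alone, scaled to be neutral in block $0$, has exposure $1-f_t(j)$ in block $t$, where
$$f_t(s)=\frac{\gamma(s+t)}{\gamma(s)}=\prod_{i=0}^{t-1}\Big(1-\frac{\alpha}{s+\theta+\alpha+i}\Big).$$
This is a rational function of $s$ with $f_t(\infty)=1$. An infinitely old block would thus give a perfect hedge. We imitate such a block by extrapolation, using the following lemma from Section 5.1.

**Lemma 4.1.** *There are absolute constants $C_0,C$ with the following property. Let $\ell,s_0,m$ be positive integers with $s_0\ge C_0\ell$ and $16s_0\le m\le16s_0\ell^2$. Let $f$ be a rational function, finite at infinity, with at most $\ell$ poles counted with multiplicity, all in $[-s_0,0]$. Then*
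$$|f(\infty)|\le\exp\big(C\ell\sqrt{s_0/m}\big)\,\frac1m\sum_{s_0\le j<m}|f(j)|.$$

Suppose real numbers $c_0,\dots,c_{m-1}$ satisfy $|c_j|\le B/m$, and set $a_j=c_j/\gamma(j)$. Then $|a_j|\le CBm^{\alpha-1}$. The entries of $S$ are positive, and by A3 and A5 their sum is at most $Cm^{2-\alpha}$. Therefore
$$F_a(t)=\sum_jc_jf_t(j),\qquad a^\top Sa\le CB^2m^\alpha.\tag{6}$$
Fix an integer $C_1\ge\max\{C_0,8(\theta+2)\}$, and let $s_0=C_1H$.

*Proof of the upper bound in Theorem 2.4.* First let $16s_0\le m\le16s_0H^2$. Lemma 4.1 applies with $\ell=H$ to every function in the real span of $f_1,\dots,f_H$. By the Hahn–Banach theorem, there are numbers $|c_j|\le e^{CD}/m$ with $\sum_jc_jf(j)=f(\infty)$ on that span. By (6), $Ga=\mathbf 1$ and
$$a^\top Sa\le Ce^{CD}m^\alpha\le Ce^{CD}H^{3\alpha}.$$
Larger values of $m$ follow by monotonicity.

Now let $H<m<16s_0$, so that $D\ge cH$. Put $\Pi(s)=\prod_{i<H}(s+\theta+\alpha+i)$. Each $\Pi f_t$ is a monic polynomial of degree $H$. Taking its $H$th difference gives
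$$1=\sum_{j=0}^H\frac{(-1)^{H-j}\,\Pi(j)}{j!\,(H-j)!}\,f_t(j).$$
We have $\Pi(j)\le(CH)^H$ and $j!(H-j)!\ge H!/2^H$, so the coefficients are at most $C^H$ in absolute value. By (6), $\Lambda(H,m)\le\Lambda(H,H+1)\le C^H\le e^{CD}$. $\square$

*Proof of Proposition 3.2(a).* On $|s|\ge2(H+\theta+1)$, each $f_t$ with $t\le H$ is analytic and bounded by $(1+1/H)^H\le3$. Let $\tilde f_t$ be its Taylor polynomial of degree $\ell$ in $1/s$. Since $s_0\ge8(H+\theta+1)$, Cauchy's estimates give $|f_t(s)-\tilde f_t(s)|\le4^{-\ell}$ for $s\ge s_0$.

Apply Lemma 4.1 and Hahn–Banach to the polynomials of degree at most $\ell$ in $1/s$, with $m=16s_0\ell^2$. We obtain numbers $|c_j|\le C/m$, vanishing for $j<s_0$, with $\sum_jc_j\tilde f_t(j)=1$. Now (6) gives $|g_a(t)|\le C4^{-\ell}$ and $a^\top Sa\le C(H\ell^2)^\alpha$. $\square$

### 4.4 Lower bounds in Theorem 2.4 and Proposition 3.2

For $0<\kappa<1$, put $\psi_\kappa(z)=\Gamma(z+\theta)/\Gamma(z+\theta+\kappa)$. On the nonnegative integers, $\gamma$ is a constant multiple of $\psi_\alpha$. This extends $F_a$ and $g_a$ analytically to $\mathbb C\setminus(-\infty,0]$. Let $d(z)$ be the distance from $z$ to $(-\infty,0]$. The next two lemmas are proved in Section 5.

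**Lemma 4.2.** *There is a constant $C_2$ such that, for every $m$ and $a\in\mathbb R^m$, the number $W=(C_2Q(a))^{1/(2\alpha)}$ satisfies*
$$|F_a(z)|\le W^\alpha d(z)^{-\alpha/2}\qquad\text{whenever }d(z)\ge\tfrac14.$$

For $\operatorname{Re}\zeta>0$ we have $d(\zeta^2)\ge(\operatorname{Re}\zeta)^2$. Hence
$$|F_a(\zeta^2)|\le(W/\operatorname{Re}\zeta)^\alpha\qquad\text{for }\operatorname{Re}\zeta\ge\tfrac12.\tag{7}$$

**Lemma 4.3.** *Let $\Phi$ be analytic on $\operatorname{Re}\zeta>0$, with $|\Phi(\zeta)|\le2+(W/\operatorname{Re}\zeta)^\alpha$ for $\operatorname{Re}\zeta\ge\frac12$. Suppose $\Phi$ vanishes at distinct points $\xi_1,\dots,\xi_k\in[1,\lambda]$. If $0<\varepsilon\le1$ and $|\zeta-\lambda-\frac12|\le(1-\varepsilon)\lambda$, then*
$$\log|\Phi(\zeta)|\le\frac C\varepsilon\log\Big(2+\frac W\lambda\Big)-\frac{\varepsilon}{16\lambda}\sum_i\xi_i.$$

*Proof of Proposition 3.2(b).* We turn small values of $g_a$ into zeros and then apply Lemma 4.3.

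Call $t\in\{1,\dots,H\}$ good if $|g_a(t)|\le2e^{-K\ell/2}$. By Markov's inequality, there are $H'\ge\lceil H/2\rceil$ good integers. Let $k=\lceil\ell/2\rceil$. Taking every $\lfloor H'/k\rfloor$th good integer gives $t_1<\dots<t_k$ with
$$t_i\ge\frac{iH}{4k},\qquad|t_i-t_j|\ge\frac{|i-j|H}{4k}.$$
In particular, $\sum_i\sqrt{t_i}\ge k\sqrt H/3$.

The products
$$B_i(\zeta)=\prod_{j\ne i}\frac{\zeta-\sqrt{t_j}}{\zeta+\sqrt{t_j}}$$
are bounded by $1$ in the right half-plane. They also satisfy
$$|B_i(\sqrt{t_i})|\ge\prod_{j\ne i}\frac{|t_i-t_j|}{4H}\ge\frac{(i-1)!\,(k-i)!}{(16k)^{k-1}}\ge C^{-k}.$$
So, for a sufficiently large constant $K$, the interpolant
$$I(\zeta)=\sum_ig_a(t_i)\frac{B_i(\zeta)}{B_i(\sqrt{t_i})}$$
satisfies $|I|\le2kC^ke^{-K\ell/2}\le\frac14$ in that half-plane. The function $\Phi(\zeta)=g_a(\zeta^2)-I(\zeta)$ vanishes at every $\sqrt{t_i}$.

Let $\lambda=\max\{4^{1/\alpha}W,\sqrt H\}$. By (7), $|\Phi(\lambda+\frac12)|\ge\frac12$. Lemma 4.3 with $\varepsilon=1$ now gives $k\sqrt H\le C\lambda$.

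Finally, $|F_a(t_k)|\ge\frac34$ and $t_k\ge H/4$. So (7) gives $W\ge c\sqrt H$, and thus $\lambda\le CW$. We conclude that $W\ge c\ell\sqrt H$, which is the assertion. $\square$

*Proof of the lower bound in Theorem 2.4.* Let $a\in\mathbb R^m$ satisfy $Ga=\mathbf 1$. Proposition 3.2(b) with $\ell=H$ gives $Q(a)\ge cH^{3\alpha}$. This suffices when $D$ is bounded, so we may assume that $D$ exceeds a large constant. Put
$$M=m+2\theta,\qquad\lambda=64\sqrt M,\qquad L=2+W/\lambda.$$
Since $M>H>D$, the number $M$ is also large. Consider the discs
$$\Delta=\{|z+3M|\le M\},\qquad\Delta_\pm=\{|z+3M\mp iM/2|\le M/4\}\subset\Delta.$$

**Step 1: the exposure is small on $\Delta_\pm$.** For $z\in\Delta_\pm$, the principal square root $\zeta$ satisfies $|\zeta|\le2\sqrt M$ and
$$\operatorname{Re}\zeta=\frac{|\operatorname{Im}z|}{2|\operatorname{Im}\zeta|}\ge\frac{\sqrt M}{16}.$$
Hence $|\zeta-\lambda|^2\le\lambda^2-4M$. For large $M$, this gives $|\zeta-\lambda-\frac12|\le(1-2^{-12})\lambda$. Apply Lemma 4.3 to $g_a(\zeta^2)$, which vanishes at $\sqrt1,\dots,\sqrt H$. We get
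$$|g_a(z)|\le L^Ce^{-cD}\qquad\text{on }\Delta_\pm.\tag{8}$$

**Step 2: reversing the history.** The reflection formula for $\Gamma$ gives
$$\psi_\kappa(z)=\frac{\sin\pi(z+\theta+\kappa)}{\sin\pi(z+\theta)}\,\psi_\kappa(1-2\theta-\kappa-z).\tag{9}$$
The sine ratio has period $1$. Writing $a^*_j=a_{m-1-j}$, we obtain
$$F_a(z)=\frac{\sin\pi(z+\theta+\alpha)}{\sin\pi(z+\theta)}\,\tilde F(z),\qquad\tilde F(z)=F_{a^*}(2-m-2\theta-\alpha-z).$$
For $z\in\Delta$, the argument of $F_{a^*}$ has real part at least $M$. Also $Q(a^*)=Q(a)$. So $\tilde F$ is analytic on all of $\Delta$, and Lemma 4.2 gives $|\tilde F|\le CL$ there.

**Step 3: two incompatible values.** On $\Delta_\pm$, the sine ratio equals $e^{\mp i\pi\alpha}+O(e^{-\pi M/2})$. Together with (8) and $D\le M$, this gives
$$|\tilde F-e^{\pm i\pi\alpha}|\le CL^Ce^{-cD}\qquad\text{on }\Delta_\pm.$$
In the domain $\Delta\setminus\Delta_\pm$, the harmonic measure of $\partial\Delta_\pm$ at $-3M$ is a positive absolute constant. By the two-constants theorem,
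$$|\tilde F(-3M)-e^{\pm i\pi\alpha}|\le CL^Ce^{-cD}$$
for both signs, with a smaller $c$.

The two numbers $e^{\pm i\pi\alpha}$ are at distance $2\sin\pi\alpha>0$. It follows that $L\ge ce^{cD}$. Since $D$ is large, $W\ge\lambda e^{cD}$ after decreasing $c$ again. Therefore
$$Q(a)\ge cm^\alpha e^{cD}=cH^{3\alpha}D^{-2\alpha}e^{cD}.$$
Absorbing $D^{-2\alpha}$ into the exponential completes the proof. $\square$

## 5 Supplemental Proofs

### 5.1 Proof of Lemma 4.1

In this proof, $c$ and $C$ are absolute and do not depend on $C_0$. Assume $f\not\equiv0$. Put $\tau=\sqrt{s_0/m}\le\frac14$ and $k=\lceil\ell\tau\rceil$. Since $\ell\tau\ge\frac14$, we have $k\le4\ell\tau$. Define
$$s(y)=\frac{s_0+my^2}{1+y^2},\qquad\Psi(y)=f(s(y))\Big(\frac{y}{y+i\tau}\Big)^{\ell}\Big(\frac{y}{y+i}\Big)^3(1-iy)^{-k}.$$
The map $s$ takes $[0,\infty)$ increasingly onto $[s_0,m)$. The extra factors in $\Psi$ will keep its maximum away from the ends of this interval, where integer samples are too sparse.

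A pole $-x$ of $f$ corresponds to $y=\pm i\sqrt{(s_0+x)/(m+x)}$, which has modulus in $[\tau,\sqrt2\tau]$. So the poles $b$ of $\Psi$, listed with multiplicity, are purely imaginary, with $\tau\le|b|\le1$ and $\sum|b|\le Ck$. Those in the upper half-plane have $|b|\le\sqrt2\tau$. Moreover, $\Psi$ vanishes to order at least $\ell$ at $0$, and to order at least $k$ at $\infty$.

On the real line $|\Psi|$ is even. Let its maximum $\mu$ be attained at $y_*>0$.

**Step 1: a growth bound.** In either half-plane, multiply $\Psi$ by the Blaschke product that cancels its poles there, and use the maximum principle. This gives
$$|\Psi(y)|\le\mu\prod_b\Big|\frac{y-\bar b}{y-b}\Big|\le\mu\exp\Big(2|\operatorname{Im}y|\sum_b\frac{|b|}{|y-b|^2}\Big),$$
where $b$ runs over the poles in the same half-plane as $y$.

At $y=i$, this yields $|\Psi(i)|\le\mu e^{Ck}$. Since $\Psi(i)=f(\infty)(1+\tau)^{-\ell}2^{-k-3}$, we obtain
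$$|f(\infty)|\le\mu e^{Ck}.\tag{10}$$

If $|y|\le\tau/2$, or $|y|\ge2$, or $|\operatorname{Im}y|\le|\operatorname{Re}y|$, then $|y-b|\ge|y|/2$ for every pole. For all such $y\ne0$,
$$|\Psi(y)|\le\mu\exp\big(Ck|\operatorname{Im}y|/|y|^2\big).\tag{11}$$

**Step 2: locating the maximum.** On $|y|=\tau/2$, (11) gives $|\Psi|\le\mu e^{C\ell}$. Schwarz's lemma then gives $|\Psi(y)|\le\mu(C|y|/\tau)^\ell$ inside that circle. In the same way, $|\Psi(y)|\le\mu(C/|y|)^k$ for $|y|\ge2$. Hence
$$c\tau\le y_*\le C.$$

**Step 3: counting integers near the maximum.** By (11), $|\Psi|\le2\mu$ on a disc of radius $cy_*^2/k$ about $y_*$. By Cauchy's estimate, $|\Psi|\ge\mu/2$ on an interval $J=[y_*,y_*+cy_*^2/k]$, with a smaller $c$. For $y\in J$,
$$|f(s(y))|\ge\frac{|\Psi(y)|}{y^3}\ge\frac{c\mu}{y_*^3},\qquad s'(y)=\frac{2(m-s_0)y}{(1+y^2)^2}\ge cmy_*.$$
So $s(J)$ has length at least $cmy_*^3/k$. By Step 2, this is at least $cs_0/\ell$, which exceeds $2$ if $C_0$ is large enough. The number of integers in $s(J)$ is then at least half its length. Therefore
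$$\sum_{s_0\le j<m}|f(j)|\ge c\mu m/k.$$
Combining this with (10) and $1\le k\le4\ell\tau$ proves the lemma. $\square$

### 5.2 Proof of Lemma 4.2

Fix $\kappa=(1+\alpha)/2$. We first note that
$$|\psi_\kappa(z)|\le C|z|^{-\kappa}\qquad\text{for }d(z)\ge\tfrac14.\tag{12}$$
For bounded $z$, this holds by compactness. For large $z$ with $\operatorname{Re}z\ge0$, it follows from Stirling's formula. For large $z$ with $\operatorname{Re}z<0$, it follows from (9) and Stirling's formula, because the sine ratio is bounded on $|\operatorname{Im}z|\ge\frac14$.

Let $A(x)=\sum_ja_jx^j$. The mixture representation (3) gives
$$Q(a)=\frac1{2\pi}\int_{-\pi}^{\pi}|A(e^{i\omega})|^2\int_0^1\frac{1-x^2}{|1-xe^{i\omega}|^2}\,\nu(dx)\,d\omega.$$
Restricting the inner integral to $|\omega|/8\le1-x\le|\omega|/4$ shows that it is at least $c|1-e^{i\omega}|^{\alpha-1}$.

The function $A(x)(1-x)^{(\alpha-1)/2}=\sum_{j\ge0}b_jx^j$ belongs to the Hardy space of the disc, since $\alpha>0$. Parseval's identity now gives $\sum_jb_j^2\le CQ(a)$.

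For real $z>0$, the beta integral yields
$$F_a(z)=\text{const}\cdot\int_0^1x^{z+\theta-1}(1-x)^{\kappa-1}\sum_jb_jx^j\,dx=\text{const}\cdot\sum_{j\ge0}b_j\psi_\kappa(z+j).$$
By (12), Cauchy–Schwarz and $2\kappa>1$, the last series converges absolutely and locally uniformly on $\{d(z)\ge\frac14\}$. This justifies the termwise integration. It also extends the identity to that whole set by analytic continuation. Hence
$$|F_a(z)|^2\le CQ(a)\sum_{j\ge0}|z+j|^{-1-\alpha}\le C_2Q(a)\,d(z)^{-\alpha}.\qquad\square$$

### 5.3 Proof of Lemma 4.3

Apply the Poisson–Jensen formula in the disc with center $\lambda+\frac12$ and radius $\lambda$. The boundary point at angle $\varphi$ has real part $\frac12+\lambda(1+\cos\varphi)$. Since $\log(1+\cos\varphi)$ is integrable, the boundary mean of $\log^+|\Phi|$ is at most $C\log(2+W/\lambda)$. The Poisson kernel at $\zeta$ is at most $2/\varepsilon$. This accounts for the first term.

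Rescale the disc to the unit disc, and let $\zeta'$ and $\xi_i'$ be the images of $\zeta$ and $\xi_i$. Then $1-|\zeta'|\ge\varepsilon$ and $1-|\xi_i'|=(\xi_i-\frac12)/\lambda\ge\xi_i/(2\lambda)$. The zero $\xi_i$ subtracts the Green function
$$-\log\Big|\frac{\zeta'-\xi_i'}{1-\xi_i'\zeta'}\Big|\ge\frac{(1-|\zeta'|^2)(1-|\xi_i'|^2)}{2|1-\xi_i'\zeta'|^2}\ge\frac{\varepsilon\,\xi_i}{16\lambda}.$$
Any further zeros only decrease the bound. $\square$

## References

Andersen, T. G., Bollerslev, T., Diebold, F. X., and Wu, J. (2004). Realized beta: Persistence and predictability. PIER Working Paper 04-018.

Becker, J., Hollstein, F., Prokopczuk, M., and Sibbertsen, P. (2021). The memory of beta. *Journal of Banking and Finance*, 124.

Bernstein, A., Goldberg, L. R., Gunther, N., Kercheval, A. N., Lan, T., Lin, Y., and Yao, D. (2026). Principal component error in high-dimensional factor models. arXiv:2609.20550.

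Blume, M. E. (1971). On the assessment of risk. *Journal of Finance*, 26.

Coppersmith, D. and Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points. *SIAM Journal on Mathematical Analysis*, 23.

Goldberg, L. R., Gurdogan, H., and Kercheval, A. (2025). Portfolio optimisation via strategy-specific eigenvector shrinkage. *Finance and Stochastics*, 29.

Goldberg, L. R. and Kercheval, A. N. (2023). James–Stein for the leading eigenvector. *Proceedings of the National Academy of Sciences*, 120.

Goldberg, L. R., Papanicolaou, A., and Shkolnik, A. (2022). The dispersion bias. *SIAM Journal on Financial Mathematics*, 13.

Granger, C. W. J. (1980). Long memory relationships and the aggregation of dynamic models. *Journal of Econometrics*, 14.

Gripenberg, G. and Norros, I. (1996). On the prediction of fractional Brownian motion. *Journal of Applied Probability*, 33.

Gurdogan, H. and Kercheval, A. (2021). Multi anchor point shrinkage for the sample covariance matrix (extended version). arXiv:2109.00148.

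Gurdogan, H. and Shkolnik, A. (2024). The quadratic optimization bias of large covariance matrices. arXiv:2410.03053.

Hosking, J. R. M. (1981). Fractional differencing. *Biometrika*, 68.

Seong, G., Hong, S., and Jung, S. (2026). Augmented James–Stein estimation for leading eigenvectors and eigenspaces in high dimensions. arXiv:2609.34315.

Shkolnik, A. (2022). James–Stein estimation of the first principal component. *Stat*, 11.

Yoon, D. and Jung, S. (2025). Adaptive reference-guided estimation of principal component subspace in high dimensions. *Stat*, 14.

Zhandry, M. (2012). How to construct quantum random functions. In *Proceedings of the 53rd IEEE Symposium on Foundations of Computer Science*.
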